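# The Truncation Order Needed to Imitate a Sampled-Data Expert in Continuous-Time Boundary Control of Reaction–Diffusion PDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent framework trains a neural network on a sampled-data expert and certifies it as a continuous-time boundary feedback for a one-dimensional reaction–diffusion equation. We determine how many modes must be retained before this certificate is compatible with arbitrarily accurate imitation. The expert may be any static law that is linear near the origin, with a gain that stabilizes the sampled modal model. Accuracy is measured uniformly on a ball where the expert is linear.

Fix the sampling period $T$ and the diffusion coefficient $p$, put $\ell=\int_0^1p^{-1/2}$, and let the reaction coefficient $q$ tend to infinity. The least truncation order at which some expert can be imitated is
$$\exp\Big(\frac{2\ell}{\pi}Tq^{3/2}+O(q)\Big),$$
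although either loop alone can be stabilized with $O(\sqrt q)$ modes. The logarithm of the least gain of such an expert obeys the same formula. For large $q$, the framework's predictive controller, with Riccati terminal cost, has a positive imitation-error floor that is uniform in the truncation order and in the network architecture.

## 1. Introduction

Stability-constrained imitation learning fits a neural network (NN) to an expert controller while enforcing a quadratic Lyapunov certificate (Yin et al., 2021). Biazetto et al. (2026) develop this method for Dirichlet boundary control of reaction–diffusion partial differential equations (PDEs). Their certificate covers the neglected modes and, under a uniformity assumption, is feasible at all large truncation orders. Feasibility does not say how close a certified network can come to the expert.

One feature of their design decides this question. The expert is a model predictive controller (MPC) whose input is held over a sampling period, whereas the network is certified and applied in continuous time. The usual formulation of controller replacement has both laws act on the same model; see Madrigal et al. (2026). Here accurate imitation essentially requires one gain to stabilize two different systems.

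The closest earlier results concern emulation. Logemann et al. (2003) and, for parabolic boundary control, Karafyllis and Krstic (2018) give conditions under which a stabilizing continuous-time gain remains stabilizing under sample-and-hold. The period must be small, depending on the plant and the gain. For continuous-time modal stabilization alone, Xiang et al. (2026) obtain gains of size $e^{O(\sqrt\lambda\log\lambda)}$ at decay rate $\lambda$ in a related boundary problem. We know of no earlier result, for an arbitrary prescribed period, on the existence, order or size of a common modal gain.

This paper settles these questions to leading exponential order. Let
$$h=T\sum_{n\ge1}\max\{q-\lambda_n,0\},$$
where $\lambda_n$ are the eigenvalues of the diffusion operator. Thus $e^h$ is the product of the unstable eigenvalues of the sampled plant, the quantity in the data-rate theorem of Nair and Evans (2004). For fixed $p$ and $T$, locally linear experts and uniform local error, there are three contributions.

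1. For large $q$, an expert that certified networks imitate arbitrarily well uses at least $e^{3h-Cq}$ modes. Its gain is at least $\exp(e^{3h-Cq})$ (Theorem 1).
2. For large $q$, the MPC expert of Biazetto et al., with Riccati terminal cost, cannot be imitated at any truncation order. The error per unit radius is at least $cq$ (Theorem 2).
3. The coefficient $3$ is sharp. For every unstable plant in the class we construct a common gain with at most $e^{3h+Cq}$ modes and norm at most $\exp(e^{3h+Cq})$. A certified network with one neuron imitates it to any accuracy (Theorem 3).

Sections 2 and 3 fix the spectral setting. Section 4 computes the least imitation error. Sections 5 and 6 prove the lower and upper bounds, Section 7 gives an explicit example, and Section 8 concludes.

## 2. Preliminaries on Sturm–Liouville Theory

Let $p\in C^2([0,1])$ be positive. Let $(\lambda_n,\Phi_n)_{n\ge1}$ be the normalized eigenpairs of $f\mapsto-(pf')'$ with $f'(0)=f(1)=0$. The eigenvalues are positive and simple. The Liouville transformation and the classical asymptotics (Levitan and Sargsjan, 1991, Chapter 1) give
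$$\lambda_n=(\pi/\ell)^2(n-\tfrac12)^2+O(1),\qquad \ell=\int_0^1p(x)^{-1/2}dx .$$

Throughout, $T>0$ is fixed and $q>\lambda_1$. The letters $c,C,q_0$ denote positive constants that depend only on $p$ and $T$ and may change from line to line. Norms are Euclidean. We have
$$cn^2\le\lambda_n\le Cn^2,\qquad \lambda_{n+1}-\lambda_n\ge c,\qquad h=\frac{2\ell}{3\pi}Tq^{3/2}+O(q).\tag{1}$$
Define
$$a_n=q-\lambda_n,\qquad \alpha_n=e^{Ta_n},\qquad w_n=1/\alpha_n,\qquad \beta_n=-p(1)\Phi_n'(1).$$

**Lemma 1.** One has $c\lambda_n\le\beta_n^2\le C\lambda_n$. There is $\rho<1$, independent of $q$, with $w_n\le\rho w_{n+1}$. For every finite index set $I$ not containing $n$,
$$\prod_{j\in I}|1-\alpha_j/\alpha_n|\ge c.\tag{2}$$

*Proof.* The function $\mathcal E=(p\Phi_n')^2+\lambda_np\Phi_n^2$ satisfies $|\mathcal E'|=\lambda_n|p'|\Phi_n^2\le C\mathcal E$. Since $\int_0^1\mathcal E/p=2\lambda_n$ and $\mathcal E(1)=\beta_n^2$, the first claim follows. The gap in (1) gives $\rho$. Each factor in (2) is at least $1-\rho^{|j-n|}$. $\square$

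## 3. Problem Statement

### 3.1. The Continuous-Time and Sampled-Data Models

Consider
$$z_t=(pz_x)_x+qz,\qquad z_x(t,0)=0,\qquad z(t,1)=u(t).$$
The coordinates $z_n=\langle z,\Phi_n\rangle$ obey $\dot z_n=a_nz_n+\beta_nu$. A truncation order $N$ is *admissible* if $a_{N+1}<0$. The retained state $Z=(z_1,\dots,z_N)^\top$ satisfies
$$\dot Z=AZ+Bu,\qquad A=\operatorname{diag}(a_n),\quad B=(\beta_n).$$
Holding the input over periods of length $T$ gives
$$Z^+=A_dZ+B_du,\qquad A_d=\operatorname{diag}(\alpha_n),\quad B_d=(e_n\beta_n),\quad e_n=\int_0^Te^{a_nt}dt .$$
Since $e_n\le e^{Tq}/\lambda_n$, we have $|B_d|\le Ce^{Tq}$ for every $N$.

Define the sets of row vectors
$$\mathcal H_N=\{K:A+BK\text{ is Hurwitz}\},\qquad \mathcal S_N=\{K:A_d+B_dK\text{ is Schur}\}.$$
Both pairs are controllable. Hence both sets are nonempty at the least admissible order, which is $O(\sqrt q)$.

### 3.2. The Two Characteristic Polynomials

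For a gain $K$, put
$$r_n=-K_n\beta_n,\qquad F(s)=1+\sum_{n=1}^N\frac{r_n}{s-a_n}.\tag{3}$$
The rank-one determinant formula gives
$$G(s):=\det(sI-A-BK)=F(s)\prod_{j=1}^N(s-a_j),$$
$$D(w):=\det\big(I-w(A_d+B_dK)\big)=\Big(1+\sum_{n=1}^N\frac{r_ne_nw}{1-\alpha_nw}\Big)\prod_{j=1}^N(1-\alpha_jw).\tag{4}$$
Thus $K\in\mathcal S_N$ exactly when $D$ has no zero in $|w|\le1$.

On the real line, define
$$\chi(x)=-\log\int_0^Te^{-xt}dt=\log\frac{x}{1-e^{-Tx}},\qquad X(s)=\chi(s)-\chi(0)+\sum_{j=1}^N\chi(s-a_j).$$

**Lemma 2.** For $n\le N$,
$$D(w_n)=r_ne^{-\chi(a_n)}\prod_{j\ne n}(1-\alpha_j/\alpha_n),\qquad G(a_n)=D(w_n)e^{X(a_n)}.\tag{5}$$
Moreover, $0<X'\le Cn$ on $[a_n,a_1]$, and $X''\le-c$ on $[a_3,a_1]$.

*Proof.* Evaluate (4) at $w_n$, use $e_nw_n=e^{-\chi(a_n)}$, and compare with $G(a_n)=r_n\prod_{j\ne n}(a_n-a_j)$. This gives (5).

The numbers $\chi'(x)$ and $-\chi''(x)$ are the mean and variance of the density proportional to $e^{-xt}$ on $[0,T]$. Hence $0<\chi'<T$, $\chi''<0$, and $\chi'(x)<1/x$ for $x>0$. At most $Cn$ indices satisfy $\lambda_j\le2\lambda_n$. For $s\ge a_n$, each other index contributes at most $2/\lambda_j$ to $X'(s)$. Finally, $X''(s)\le\chi''(s-a_1)$, and for $s\in[a_3,a_1]$ the argument lies in the fixed interval $[\lambda_1-\lambda_3,0]$. $\square$

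## 4. Imitation Learning

### 4.1. Experts and Certified Networks

Let $N$ be admissible, and let $\mathcal Z\subset\mathbb R^N$ be a bounded symmetric polytope containing a ball $|Z|\le\bar r$, with $\bar r>0$. An *expert with gain* $K\in\mathcal S_N$ is a static law equal to $KZ$ on this ball. Stabilizing linear-quadratic MPC has this form when its constraints are inactive near the origin.

We recall the certificate of Biazetto et al. (2026, Theorem 1). Let $\hat\kappa$ be a feedforward tanh network with $\hat\kappa(0)=0$. Its activations are enclosed in sectors computed over a box containing $\mathcal Z$. After the sectors are normalized, the output $u$ and the preactivations $\nu$ are linear functions of $(Z,x)$. Here $x$ collects the normalized activations, and $|x_k|\le|\nu_k|$ for $Z\in\mathcal Z$.

The network is *certified with rate* $\delta>0$ if there are $P\succ0$, $\theta_k>0$, $\gamma>0$ and $\mu\ge\frac12$ such that:

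- $2\big((q+\delta)/\lambda_{N+1}-1\big)+1/\mu\le0$;
- the ellipsoid $Z^\top PZ\le1$ lies in $\mathcal Z$;
- the following quadratic form in $(Z,x)$ is negative definite:

$$2Z^\top P(AZ+Bu)+2\delta Z^\top PZ+\sum_k\theta_k(\nu_k^2-x_k^2)+\gamma\mu u^2\sum_{n>N}\frac{\beta_n^2}{\lambda_n^2}.\tag{6}$$

Our lower bounds use only the consequence
$$2Z^\top P\big(AZ+B\hat\kappa(Z)\big)+2\delta Z^\top PZ\le0\qquad(|Z|\le\bar r).\tag{7}$$
They therefore survive any improvement of the multipliers or of the spillover estimate that still implies (7).

### 4.2. The Least Imitation Error

Define
$$\varepsilon(K)=\inf_{\hat\kappa}\ \frac1{\bar r}\max_{|Z|\le\bar r}|\hat\kappa(Z)-KZ|,$$
where the infimum is over certified networks of all architectures and all positive rates. We call the expert *imitable* if $\varepsilon(K)=0$.

The next proof replaces a nonlinear single-input feedback by a linear one with the same Lyapunov function. Hu and Lin (2002) use this idea for saturated feedback.

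**Lemma 3.** One has $\varepsilon(K)=\operatorname{dist}(K,\mathcal H_N)$. If $A+BK+\delta I$ is Hurwitz and $a_{N+1}<-\delta$, then one-neuron networks certified with rate $\delta$ approximate $KZ$ uniformly on $\mathcal Z$.

*Proof.* Let $\hat\kappa$ satisfy (7) and have maximal error $\eta\bar r$ on the ball. Put
$$b=PB,\qquad Q=P(A+BK)+(A+BK)^\top P+2\delta P .$$
Applying (7) on the sphere and using homogeneity gives $Z^\top QZ\le2\eta|b^\top Z||Z|$ for every $Z$.

In particular, $Q$ is negative semidefinite on $b^\perp$. So $Z^\top QZ$ is concave on the hyperplane $b^\top Z=1$, and
$$\sup_{b^\top Z=1}\ \min_{|\Delta|\le\eta}\ (Z^\top QZ+2\Delta Z)\le0 .$$
The function is concave in $Z$ and affine in $\Delta$, which ranges over a compact convex set. By the minimax theorem (Sion, 1958), one $\Delta$ works on the whole hyperplane. Homogeneity and continuity then give $Z^\top QZ+2(b^\top Z)\Delta Z\le0$ for every $Z$. Hence $K+\Delta\in\mathcal H_N$, so $\operatorname{dist}(K,\mathcal H_N)\le\eta$.

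Conversely, let $K'\in\mathcal H_N$. Take any $\delta>0$ with $A+BK'+\delta I$ Hurwitz and $a_{N+1}<-\delta$. A suitable $\mu$ then exists. Choose a strict Lyapunov matrix $P$ for $A+BK'+\delta I$, scaled so that its ellipsoid lies in $\mathcal Z$.

The network $\tau^{-1}\tanh(\tau K'Z)$ has local sector $[1-O(\tau^2),1]$. Its normalized form is
$$u=(1+O(\tau^2))K'Z+O(\tau)x,\qquad \nu=\tau K'Z .$$
With $\theta_1=1$, the form (6) tends to a negative definite form as $\tau,\gamma\to0$. The network is thus certified for small $\tau$, and it converges to $K'Z$ uniformly on $\mathcal Z$. This gives $\varepsilon(K)\le|K-K'|$ and, with $K'=K$, the last claim. $\square$

## 5. Lower Bounds for Certified Imitation

The argument compares the two sides of (5). On the first three modes, $X$ has a definite curvature that the logarithm of a stable $G$ cannot reproduce with a comparable slope. The discrepancy must be carried by $\log D$, at points $w_n$ that are exponentially close to zero.

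### 5.1. Restrictions on Each Closed Loop

**Lemma 4.** Let $q\ge q_0$, let $N$ be admissible, and suppose that $G$ has no zero in $\operatorname{Re}s>0$. On $(0,\infty)$, put $g=\log G$. For $a_n>0$, set
$$y_n=(g-X)(a_n)-(g-X)(a_1),\qquad Y=1+g'(a_1).$$
Then $Y\ge1$,
$$\max\{|y_2|,|y_3|\}\ge cY,\qquad\text{and}\qquad |y_n|\le CYn^4\quad\text{whenever }a_n\ge1 .$$

*Proof.* Let $s_j$ be the zeros of $G$. For $s>0$,
$$g'(s)=\sum_j\frac{s-\operatorname{Re}s_j}{|s-s_j|^2}\ge s\sum_j\frac1{|s-s_j|^2}\ge s|g''(s)|.\tag{8}$$
Thus $sg'(s)$ is nondecreasing and $g'(s)/s$ is nonincreasing. On $[a_n,a_1]$, the function $g'$ is therefore within a factor $a_1/a_n$ of $g'(a_1)$. If $a_n\ge1$, this factor is at most $1+\lambda_n$. The interval has length at most $\lambda_n$, so Lemma 2 gives the upper bound.

For the lower bound, take $q_0$ large enough that $a_3\ge a_1/2$. Let $C'$ be the bound for $X'$ on $[a_3,a_1]$ from Lemma 2.

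If $g'(a_1)\ge4C'$, then $(g-X)'\ge g'(a_1)/4$ on this interval. Hence $|y_2|\ge cY$.

Otherwise $Y\le1+4C'$, and (8) gives $|g''|\le8C'/a_3$ there. For large $q$, Lemma 2 yields $(g-X)''\ge c$. The second divided difference of $g-X$ at $a_1,a_2,a_3$ is then at least $c/2$. It is a linear combination of $y_2$ and $y_3$ with coefficients independent of $q$, which proves the claim. $\square$

**Lemma 5.** Let $K\in\mathcal S_N$, and let $\zeta_j$ be the eigenvalues of $A_d+B_dK$. Then, uniformly in $N$,
$$\Sigma:=\sum_j|\zeta_j|\le C\Big(\sqrt q+\big(\log(2+|K|)\big)^{1/3}\Big).$$

*Proof.* By (4), $|D(w)|\le(1+|w||K||B_d|)\prod_n(1+\alpha_n|w|)$. For $|w|=e^t$ with $t\ge0$, this gives
$$\log|D(w)|\le\log(2+|K|)+C(t+q)^{3/2}.$$
Indeed, at most $C\sqrt{t+q}$ indices have $T\lambda_n\le2(t+Tq)$, and each contributes at most $C(t+q)$. The others contribute at most $\sum_ne^{-T\lambda_n/2}$.

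Let $n(l)$ count the indices with $|\zeta_j|\ge e^{-l}$. Since $D(w)=\prod_j(1-\zeta_jw)$, Jensen's formula at radius $e^{l+t}$ gives
$$t\,n(l)\le\log(2+|K|)+C(l+t+q)^{3/2}.$$
The choice $t=l+q+(\log(2+|K|))^{2/3}$ yields $n(l)\le C\sqrt t$. Now use $\Sigma\le\sum_{l\ge1}e^{1-l}n(l)$. $\square$

### 5.2. Arbitrary Experts

**Theorem 1.** Fix $p$ and $T$. There are $C$ and $q_0$ such that, if $q\ge q_0$, $N$ is admissible, and $K\in\mathcal S_N$ satisfies $\varepsilon(K)=0$, then
$$N\ge e^{3h-Cq},\qquad \log|K|\ge e^{3h-Cq}.$$
In particular, these bounds hold for every $K\in\mathcal S_N\cap\mathcal H_N$.

*Proof.* By Lemma 3, $K$ lies in the closure of $\mathcal H_N$, so Lemma 4 applies. The function
$$\psi(w)=\sum_j\log(1-\zeta_jw)$$
is analytic in the unit disc and real on $(-1,1)$. By (5), $y_n=\psi(w_n)-\psi(w_1)$.

**Step 1 (Interpolation away from the first modes).** Let $m$ be the last index with $a_m\ge1$. Let $k\ge4$ be a constant chosen below, and take $q_0$ large enough that $m\ge k$. Let $\mathcal L$ be the Lagrange interpolant of $\psi-\psi(w_1)$ at $w_k,\dots,w_m$.

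For complex $|w|\le w_k$, the basis polynomial attached to $w_j$ has modulus at most
$$\prod_{i=k}^m\Big(1+\frac{w_k}{w_i}\Big)\prod_{\substack{k\le i\le m\\ i\ne j}}\Big|1-\frac{w_j}{w_i}\Big|^{-1}\le C\rho^{\,j-k}.$$
Here we used $|1-w_j/w_i|\ge\rho^{i-j}(1-\rho^{j-i})$ for $i<j$, and $|1-w_j/w_i|\ge1-\rho^{i-j}$ for $i>j$.

Lemma 4 now gives $|\mathcal L|\le CYk^4$ on this disc. Schwarz's lemma, applied to $\mathcal L-\mathcal L(0)$, yields
$$|\mathcal L(w_i)-\mathcal L(w_1)|\le CYk^4\rho^{\,k-3},\qquad i=2,3 .$$
Fix $k$ so that the right side is at most half the lower bound in Lemma 4. The interpolation error is then at least $cY\ge c$ at one of $w_1,w_2,w_3$.

**Step 2 (The gain).** There are $l=m-k+1\le C\sqrt q$ nodes, all in $[0,e^{-T}]$. On this interval, $|\psi^{(l)}|/l!\le\Sigma(1-e^{-T})^{-l}$. By the Lagrange remainder formula, the error at each of $w_1,w_2,w_3$ is at most
$$\Sigma(1-e^{-T})^{-l}\prod_{j=k}^mw_j\le\Sigma e^{-h+Cq}.$$
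Hence $\Sigma\ge e^{h-Cq}$. For large $q$, Lemma 5 gives $\log|K|\ge e^{3h-Cq}$.

**Step 3 (The order).** Admissibility gives $q<\lambda_{N+1}$, so $|a_n|\le CN^2$ for $n\le N$. The polynomial $G$ has nonnegative coefficients and $a_1\ge1$. Therefore
$$|G(a_n)|\le(CN^2)^NG(a_1).$$
Also $D(w_1)\le2^N$, and $e^{\chi(x)}\le x+1/T$ for $x\ge0$. Thus (5) gives $G(a_1)\le(CN^2)^N$. By (1) and Lemma 1,
$$|K_n|=\frac{|G(a_n)|}{|\beta_n|\prod_{j\ne n}|a_n-a_j|}\le C^N|G(a_n)| .$$
It follows that $\log|K|\le CN\log N$. Together with Step 2, this gives $\log N+\log\log N\ge3h-Cq$. Either $\log N\ge3h$ or $\log\log N\le Cq$, and the claim holds in both cases. $\square$

### 5.3. The Predictive Controller

The expert of Biazetto et al. has stage cost $2|Z|^2+u^2$. With the Riccati terminal cost, it coincides near the origin with the discrete linear-quadratic regulator (LQR).

**Theorem 2.** Fix $p$ and $T$. There are $c$ and $q_0$ such that, for $q\ge q_0$ and every admissible $N$, each $K\in\mathcal S_N$ with $\log|K|\le e^{2Tq}$ satisfies
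$$\varepsilon(K)\ge cq .$$
This applies to the discrete LQR gain for the stage cost $2|Z|^2+u^2$, at every admissible order.

*Proof.* Define $\psi$ as above. Lemma 5 gives $\Sigma\le Ce^{2Tq/3}$, so $|\psi(w_n)|\le Ce^{-Tq/3}$ for $n\le3$. For these $n$, the product in (5) is bounded above and $e^{\chi(a_n)}\ge a_n$. Hence $|K_n|\ge cq$.

Suppose that $K'\in\mathcal H_N$ satisfies $|K'-K|\le\eta q$ with $\eta$ small. Its characteristic polynomial $\tilde G$ obeys $\tilde G(a_n)=G(a_n)K_n'/K_n$. So, for $n\le3$,
$$|\log\tilde G(a_n)-X(a_n)|=|\psi(w_n)+\log(K_n'/K_n)|\le Ce^{-Tq/3}+C\eta .$$
For a sufficiently small fixed $\eta$ and large $q$, this contradicts Lemma 4 applied to $\tilde G$. Lemma 3 gives the first claim.

To bound the LQR gain, let $m'\le C\sqrt q$ count the retained modes with $a_n\ge-1$. Take the deadbeat gain for these modes, for which $D\equiv1$, and extend it by zeros. By (2), (5) and $\sum\beta_n^{-2}<\infty$, its norm is at most $Cq$. Its sampled closed-loop matrix therefore has norm at most $Cqe^{Tq}$.

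After $m'$ steps, the input and the first $m'$ coordinates vanish. The other coordinates then contract by $e^{-T}$ per step. The optimal cost from $Z$ is thus at most $e^{Cq^{3/2}}|Z|^2$. It is also at least $(KZ)^2$ for the LQR gain $K$. Hence $\log|K|\le Cq^{3/2}\le e^{2Tq}$ for large $q$. $\square$

## 6. Construction of an Imitable Expert

We use three groups of modes. The first contains the unstable ones. The second corrects the sampled loop. The third lets us insert a factor that is enormous on the second group, so that the correction barely moves the continuous-time spectrum.

Step 3 uses a classical device from strong stabilization: zero-free interpolation by a power of a function close to one. See Youla et al. (1974) and Vidyasagar (1985) for such interpolation problems.

**Theorem 3.** Fix $p$, $T$ and $\delta>0$. There is $C=C(p,T,\delta)$ such that, for every $q>\lambda_1$, there exist $N$ with $a_{N+1}<-\delta$ and $K\in\mathcal S_N$ satisfying
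$$A+BK+\delta I\ \text{ is Hurwitz},\qquad N\le e^{3h+Cq},\qquad \log|K|\le e^{3h+Cq}.$$
One-neuron networks certified with rate $\delta$ imitate the expert $KZ$ to any accuracy.

*Proof.* Let $M\le C\sqrt q$ count the modes with $a_n\ge-\delta$. Put $\sigma=\delta+1$, $s_*=2(q+\sigma)$, and
$$L=\lceil e^{h+C_0q}\rceil,\qquad d=L(M+1),\qquad J=C_1d^3,\qquad N=3J+1,$$
$$I_1=\{d+1,\dots,2d\},\qquad I_2=\{J+1,\dots,3J+1\}.$$

Until the last paragraph of the proof, $c$ and $C$ may depend on $\delta$ but not on $C_0$ or $C_1$. The integer $C_1\ge2$ is fixed in Step 4, independently of $C_0$. Then $C_0$ is taken large, which makes $L/q^2$ as large as needed, uniformly in $q>\lambda_1$. In particular, $-a_n$ is comparable to $d^2$ on $I_1$ and to $J^2$ on $I_2$.

**Step 1 (A family of continuous-time stabilizers).** Set $R=-a_{d+1}-\sigma$ and $\Lambda=R^{-2J}\prod_{n\in I_2}|a_n|$. Then $R\ge cd^2$ and $|a_{J+1}|\le\Lambda\le(CJ^2)^{2J+1}$. Define
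$$W(s)=\frac{(R^2+(s+\sigma)^2)^J(s+\Lambda)}{\prod_{n\in I_2}(s-a_n)}=\Big(1+\frac{(s+\sigma)^2}{R^2}\Big)^J\frac{1+s/\Lambda}{\prod_{n\in I_2}(1+s/|a_n|)},$$
$$F_0(s)=W(s)\prod_{n=1}^M\frac{s+\sigma}{s-a_n},\qquad F(s)=F_0(s)\Big(1+\sum_{n\in I_1}\frac{\epsilon_n}{s-a_n}\Big).$$
The real numbers $\epsilon_n$ will satisfy
$$\sum_{n\in I_1}|\epsilon_n|\le e^{-d^3}.\tag{9}$$

The function $F$ equals $1$ at infinity, and its poles are simple and lie among $a_1,\dots,a_N$. It therefore defines a real gain $K$ through (3). The zeros of $G$ are:

- the points $-\sigma$, $-\sigma\pm iR$ and $-\Lambda$;
- the unused eigenvalues $a_n$, all with $n>M$;
- points within distance $\sum|\epsilon_n|$ of $\{a_n:n\in I_1\}$.

Under (9), all have real part less than $-\delta$.

The second expression for $W$ gives
$$|\log W(s)|\le C\Big(\frac{Jq^2}{d^4}+\frac qJ\Big)\le1\qquad(|s|\le s_*),\tag{10}$$
$$|F_0(a_n)|\ge2^{J-M-1}\qquad(n\in I_1).\tag{11}$$
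For (11), note that $|a_n+\sigma|\ge R$ and that the denominator factors in that expression lie in $(0,1)$. Each of the remaining $M+1$ factors has modulus at least $1/2$.

**Step 2 (The sampled loop).** The function $f(t)=1+\sum_nr_n\int_0^te^{a_n\tau}d\tau$ has Laplace transform $F(s)/s$. For small $w$, expanding (4) gives
$$D(w)=(1-w)\prod_{j=1}^N(1-\alpha_jw)\sum_{k\ge0}f(kT)w^k .$$
By the residue theorem,
$$f(t)=\frac1{2\pi i}\oint_{|s|=s_*}\frac{F(s)}se^{st}ds+\sum_{n\in I_1\cup I_2}\frac{r_n}{a_n}e^{a_nt}.$$

Put $a_0=0$, $\alpha_0=w_0=1$, and $\Omega(w)=\prod_{n=0}^M(1-\alpha_nw)$. For $|w|\le\frac12e^{-Ts_*}$, define
$$\mathcal T[F](w)=\frac{\Omega(w)}{2\pi i}\oint_{|s|=s_*}\frac{F(s)}s\,\frac{we^{Ts}}{1-we^{Ts}}\,ds .$$
Evaluating the residues shows that $\mathcal T[F]$ is a real polynomial of degree at most $M+1$ that vanishes at $0$. This includes the case where $a_n=0$ for some $n\ge1$. Then $F(s)/s$ has a double pole at $0$, and $\Omega$ has a double zero at $1$.

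Using $f(0)=1$ and summing over $k\ge1$, we obtain the rational identity
$$\frac{D(w)}{\prod_{j=M+1}^N(1-\alpha_jw)}=\Omega+\mathcal T[F]+w\Omega\sum_{n\in I_1\cup I_2}\frac{b_n}{1-\alpha_nw},\qquad b_n=\frac{r_n\alpha_n}{a_n}.\tag{12}$$

Let $D_0=\Omega+\mathcal T[F_0]$, so that $D_0(0)=1$. The difference
$$\frac1{e^{T(s-a)}-1}-\frac1{T(s-a)}$$
and its $a$-derivative are regular at $s=a$. Hence $D_0(e^{-Ts})/\Omega(e^{-Ts})-F_0(s)/(Ts)$ is regular at $a_0,\dots,a_M$. At these points, counted with multiplicity, $D_0(e^{-Ts})$ therefore agrees with $\Omega(e^{-Ts})F_0(s)/(Ts)=e^{\phi(s)}$, where
$$\phi(s)=\log W(s)+M\log(s+\sigma)-\log T-\sum_{n=0}^M\chi(s-a_n).$$
By (10), Cauchy's estimate and $0<\chi'<T$, we have $|\phi|+|\phi'|\le Cq^2$ on $[-\delta,q]$.

**Step 3 (A zero-free target).** On $[e^{-Tq},e^{T\delta}]$, the function
$$V(w)=w^{-1}\big(e^{\phi(-T^{-1}\log w)/L}-1\big)$$
satisfies $|V|+|V'|\le e^{Cq}/L$. Order the nodes $w_0,\dots,w_M$ as $x_0\le\dots\le x_M$. By Lemma 1, $x_i\le\rho x_j$ whenever $j\ge i+2$. Induction with the recursion for divided differences gives
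$$|V[x_i,\dots,x_j]|\le\frac{e^{Cq}}L\Big(\frac2{1-\rho}\Big)^{j-i}\prod_{l=i+2}^jx_l^{-1}.$$
The last product is at most $e^h$.

Let $v$ be $w$ times the Hermite interpolant of $V$ at these nodes, and put $w_*=2e^{T\delta}$. Newton's formula gives
$$|v(w)|\le e^{h+Cq}/L\le\tfrac12\qquad(|w|\le w_*).$$
Thus $D_1=(1+v)^L$ has degree at most $d$, and
$$2^{-L}\le|D_1(w)|\le2^L\qquad(|w|\le w_*).\tag{13}$$

By construction, $D_1$ and $D_0$ agree at all zeros of $w\Omega$, with multiplicity. Hence
$$D_1=D_0+w\Omega U$$
for a real polynomial $U$ of degree less than $d$.

The function $D_0/(w\Omega)$ vanishes at infinity and has all its poles in $|w|<w_*$. So $U$ is the nonnegative part of the Laurent series of $D_1/(w\Omega)$ on $|w|=w_*$. On this circle $|w\Omega|\ge1$. Every coefficient of $U$ therefore has modulus at most $2^L$.

**Step 4 (Realizing the correction).** Prescribe $b_n$ for $n\in I_1$ by the partial fraction expansion
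$$\sum_{n\in I_1}\frac{b_n}{1-\alpha_nw}=\frac{U(w)}{\prod_{n\in I_1}(1-\alpha_nw)} .$$
By (2), $|b_n|\le C|U(w_n)|\le Cd\,2^Lw_n^d$, and $w_n\le e^{Cd^2}$. The required residues $r_n=a_nw_nb_n$ thus satisfy $|r_n|\le e^{C_2d^3}$, where $C_2$ depends on neither $C_0$ nor $C_1$.

They are realized by $\epsilon_n=r_n/F_0(a_n)$. Fix $C_1$ with $(C_1-1)\log2\ge C_2+2$. Then (11) gives $|\epsilon_n|\le e^{-2d^3}$, which proves (9).

**Step 5 (Sampled stability).** The right side of (12) differs from $D_1$ by
$$\mathcal T[F-F_0]+w\Omega U\Big(\prod_{n\in I_1}(1-\alpha_nw)^{-1}-1\Big)+w\Omega\sum_{n\in I_2}\frac{b_n}{1-\alpha_nw}.$$
We bound these terms on $|w|\le1$, where $|\Omega|\le e^{Cq^{3/2}}\le e^d$.

- On $|s|=s_*$, (9) and (10) give $|F-F_0|\le C^Me^{-d^3}$. The first term is thus at most $C^Me^{-d^3}$ on $|w|=\frac12e^{-Ts_*}$. Its degree is at most $M+1$, so it is at most $e^{Cq^{3/2}-d^3}$ on the unit disc.
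- Since $\alpha_n\le e^{-cd^2}$ on $I_1$, the second term is at most $Cd^22^Le^{d-cd^2}$.
- On $I_2$, the first expression for $W$ and the gap in (1) give $|r_n|\le e^{CJ\log J}$, while $\alpha_n\le e^{-cJ^2}$. The third term is at most $e^{CJ\log J-cJ^2}$.

The sum is at most $e^{-cd^2}<2^{-L}$. By (13), the right side of (12) has no zero in the closed unit disc. Since $\alpha_j<1$ for $j>M$, neither does $D$. Hence $K\in\mathcal S_N$.

Finally, $|r_n|\le(Cq)^M$ for $n\le M$, so the residue bounds and Lemma 1 give $\log|K|\le CJ\log J$. With $C_0$ and $C_1$ now fixed, both this quantity and $N$ are at most $e^{3h+Cq}$. Lemma 3 supplies the networks. $\square$

Extending $K$ by zeros gives an imitable expert at every larger order. Theorems 1 and 3, with (1), yield the sharp asymptotics.

**Corollary 1.** Let $N^*(q)$ be the least admissible order at which some $K\in\mathcal S_N$ has $\varepsilon(K)=0$. Let $\Gamma^*(q)$ be the infimum of $|K|$ over all such gains and all admissible orders. For fixed $p$ and $T$, as $q\to\infty$,
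$$\log N^*(q)=\frac{2\ell}\pi Tq^{3/2}+O(q),\qquad \log\log\Gamma^*(q)=\frac{2\ell}\pi Tq^{3/2}+O(q).$$
The same formulas hold if $\varepsilon(K)=0$ is replaced by $K\in\mathcal H_N$.

## 7. Results for an Explicit Plant

The obstruction already appears with a modest number of unstable modes. Take $p=1$ and $T=0.02$, as in Biazetto et al., and let $q=1000$. Then $\lambda_n=\pi^2(n-\frac12)^2$ and there are ten unstable modes. Ten retained modes suffice for either loop alone.

**Proposition 1.** For this plant, if $N$ is admissible and $K\in\mathcal S_N$ has $\varepsilon(K)=0$, then $N>10^7$.

*Proof.* Put $\Psi(s)=\psi(e^{-Ts})$ and $\eta=Nw_3/(1-w_3)^2$. On $[a_3,a_1]$ we have $|\Psi'|\le T\eta$ and $|\Psi''|\le T^2\eta$.

By (5), $g-X-\Psi$ vanishes at $a_1,a_2,a_3$. Rolle's theorem gives a zero $\xi_1\in(a_2,a_1)$ of its first derivative and a zero $\xi_2\in(a_3,\xi_1)$ of its second. By (8) and the monotonicity of $sg'(s)$,
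$$-X''(\xi_2)-T^2\eta\le|g''(\xi_2)|\le\frac{a_1}{a_3^2}\big(X'(a_2)+T\eta\big).\tag{14}$$

We have $\lambda_j-\lambda_2=\pi^2(j-2)(j+1)$, and $\chi'\le T/2$ on $[0,\infty)$. Therefore
$$X'(a_2)\le\frac1{a_2}+2T+\frac1{3\pi^2}\Big(\frac12+\frac13+\frac14\Big)<4T .$$

Next put $t=Tx$. The inequality $4\sinh^2(t/2)\ge t^2(1+t^2/12)$ gives
$$-\chi''(x)=T^2\Big(\frac1{t^2}-\frac1{4\sinh^2(t/2)}\Big)\ge\frac{T^2}{12+t^2}.$$
The distance $|\xi_2-a_j|$ is at most $6\pi^2$ for $j\le3$, at most $12\pi^2$ for $j=4$, and at most $20\pi^2$ for $j=5$. Hence
$$-X''(\xi_2)\ge T^2\Big(\frac3{13.5}+\frac1{18}+\frac1{28}\Big)>0.31\,T^2 .$$

Since $Ta_3^2/a_1>17.5$, inequality (14) implies $17.5(0.31-\eta)\le4+\eta$. Thus $\eta>0.077$. Finally, $(1-w_3)^2/w_3>1.4\times10^8$, so $N>10^7$. $\square$

The experiments of Biazetto et al. use $q=22.5$, with two unstable modes, and are not in conflict with these bounds.

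## 8. Conclusion

At a fixed sampling period, a continuous-time certificate is compatible with arbitrarily accurate imitation of some sampled-data expert. For large $q$, however, this takes $e^{3h+O(q)}$ modes and a doubly exponential gain. For the LQR-based expert, neither more modes nor a larger network removes the error. The obstruction comes from dropping the hold: a smooth network that vanishes at the origin and has derivative $K\in\mathcal S_N$ there locally stabilizes the sampled model.

The results concern uniform error and experts that are linear near the origin. They give no lower bound on a mean-square training loss. The constants depend on $T$, and the joint regime $T\to0$, $q\to\infty$ is not treated.
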